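# NONSMOOTHNESS OF THE MINIMUM BAYES RISK IN SEQUENTIAL MULTI-HYPOTHESIS TESTING FOR COMPOUND POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two simple hypotheses about a compound Poisson process are tested sequentially, unequal arrival rates make the minimum Bayes risk continuously differentiable in the continuation region. For $M\ge 3$ hypotheses they are shown to have the opposite effect. Suppose that the mark distributions are equivalent, that wrong decisions have positive costs, and that the stopping regions are separated, as they are once the costs are multiplied by a large factor. Unless all rates are equal, the risk is then nondifferentiable on a set of codimension one inside the continuation region. This set is identified for three hypotheses with distinct rates and large costs. For finitely many marks, at least three distinct rates and large costs, a reachability condition makes the set dense. If moreover $M=3$, the stopping boundaries have a dense set of corners.

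*Mathematics Subject Classification.* Primary 62L10; Secondary 62L15, 60G40, 35R35.

*Key words and phrases.* Sequential hypothesis testing, compound Poisson processes, optimal stopping, free boundary regularity.

## 1. Introduction

An observer follows a compound Poisson process $X_t=X_0+\sum_{n\le N_t}Y_n$ with arrival times $\sigma_1<\sigma_2<\cdots$ and nonzero marks $Y_1,Y_2,\ldots$ in a Euclidean space. Under hypothesis $H_i$, $i\in I\triangleq\{1,\ldots,M\}$, the process has law $\mathbb P_i$, arrival rate $\lambda_i$ and mark distribution $\nu_i$, where $0<\lambda_1\le\cdots\le\lambda_M$. Observation costs one unit per unit time, and selecting $H_i$ when $H_j$ is true costs $a_{ij}$. We assume throughout that the hypotheses are distinct, that the $\nu_i$ are mutually absolutely continuous, and that $a_{ii}=0<a_{ij}$ for $i\ne j$.

A strategy is a stopping time $\tau$ of the natural filtration $(\mathcal F_t)$ of $X$, together with an $\mathcal F_\tau$-measurable decision $d\in I$. Its conditional risks, and the minimum Bayes risk on the simplex $E$ of priors, are

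$$r_j(\tau,d)\triangleq\mathbb E_j\big[\tau+\mathbf 1_{\{\tau<\infty\}}a_{dj}\big],\qquad V(\pi)\triangleq\inf_{(\tau,d)}\sum_{j\in I}\pi_j\,r_j(\tau,d). \tag{1.1}$$

Let $h_k(\pi)\triangleq\sum_j a_{kj}\pi_j$, $\Gamma_k\triangleq\{V=h_k\}$ and $\Gamma\triangleq\bigcup_k\Gamma_k$. Dayanik, Poor and Sezer (2008) showed that it is optimal to stop when the posterior process $\Pi$ enters $\Gamma$, and to select $H_k$ on $\Gamma_k$. We write $C$ for the continuation region, restricted to priors with positive coordinates, and study the set

$$\Sigma\triangleq\{\pi\in C: V\text{ is not differentiable at }\pi\}.$$

This set must be empty if $V$ is to be a $C^1$ solution of the associated free-boundary problem. It also has a statistical meaning: when the stopping regions are separated, it consists of the priors in $C$ at which the conditional risks of the optimal test are discontinuous.

For $M=2$ and unequal rates, $\Sigma$ is empty, whereas for equal rates it need not be; see Peskir and Shiryaev (2000) and Dayanik and Sezer (2006). Dayanik, Poor and Sezer (2008, Section 5) read their plots for $M=3$ in the same way, contrasting the kinks seen for equal rates with the plots for distinct rates. In a two-dimensional Poisson disorder problem, Bayraktar, Dayanik and Karatzas (2006) proved that the value function and the boundary are $C^1$ for a large range of parameters. In their example without smooth fit, differentiability fails only on the boundary. De Angelis and Peskir (2020) derived smooth fit from probabilistic regularity for general Markov processes, given differentiability in the continuation region. For diffusion observations, Bayraktar and Wang (2025) obtained smoothness in that region under Hörmander's condition. We know of no earlier result on $\Sigma$ for $M\ge3$.

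In this paper we show that the two-hypothesis picture is reversed for $M\geq 3$. Call the stopping regions *separated* if

$$\Gamma_1,\ldots,\Gamma_M\text{ are pairwise disjoint, and }\pi_k>0\text{ on }\Gamma_k\text{ for every }k. \tag{S}$$

A statement holds *for large costs* if, for fixed hypotheses and any fixed matrix with $b_{ii}=0<b_{ij}$, $i\neq j$, it holds for $a_{ij}=\kappa b_{ij}$ and all sufficiently large $\kappa$. Condition (S) holds for large costs. Our results are the following.

- Under (S), if $M\ge3$ and the rates are not all equal, then $\Sigma$ has positive $(M-2)$-dimensional Hausdorff measure. If the rates are equal and the vector of mark likelihood ratios has a density, then $\Sigma$ is empty (Proposition 4.1).
- For $M=3$, distinct rates and large costs, all of $\Sigma$ is generated by one boundary point. The same point divides the boundary into the parts with and without smooth fit (Proposition 4.4).
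- For finitely many marks, at least three distinct rates and large costs, $\Sigma$ is dense in $C$ if the reachable posteriors are dense in $E$. Every $\Gamma_k$ then has infinitely many corners, which are dense in its boundary if $M=3$ (Proposition 4.5).

Informally, the posterior moves along a deterministic curve while nothing arrives. With three or more hypotheses, some of these curves touch a stopping region without penetrating it. A slight change of the prior then decides whether the test stops there or goes on, and $V$ has a crease along the curve.

Section 2 fixes the notation, and Section 3 gives a criterion for differentiability. The main results are in Section 4, and Section 5 applies them to examples. The longer proofs are collected in the appendix.

## 2. Problem description

Let $p_i>0$ be the density of $\nu_i$ with respect to a $\sigma$-finite measure $\mu$ equivalent to all of the $\nu_i$. Put $\lambda\triangleq(\lambda_i)_{i\in I}$ and $q(y)\triangleq(\lambda_ip_i(y))_{i\in I}$. Vectors are multiplied coordinatewise, $e_k$ is the $k$th unit vector, $|x|\triangleq\sum_ix_i$, and $x>0$ means that all coordinates are positive.

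Formula (1.1), with $0\cdot\infty=0$, extends $V$ to a positively homogeneous function on $\mathbb R^M_+$. We identify subsets of $E$ with the cones they generate. The unnormalized posterior started at $x$ is

$$Z^x(t)\triangleq\Phi_t\Big(x\prod_{n\le N_t}q(Y_n)\Big),\qquad\text{where}\quad\Phi_tx\triangleq(e^{-\lambda_it}x_i)_{i\in I}. \tag{2.1}$$

The curves $t\mapsto\Phi_tx$, $t\in\mathbb R$, are called *flow lines*. Let $U^x$ be the entrance time of $Z^x$ into $\Gamma$, and let $d^x$ be the least $k$ with $Z^x(U^x)\in\Gamma_k$. Set

$$r(x)\triangleq r(U^x,d^x),\qquad G(x)\triangleq|x|+\int V(q(y)x)\,\mu(dy).$$

We use the following results of Dayanik, Poor and Sezer (2008, Corollaries 3.8 and 3.17, Remark 3.13 and Section 4), written in homogeneous form.

**Proposition 2.1.** *The function $V$ is continuous and concave, every $\Gamma_k$ is closed and convex, and $V(x)=\langle x,r(x)\rangle$. For $t\ge0$,*

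$$V(x)\le\int_0^tG(\Phi_sx)\,ds+V(\Phi_tx), \tag{2.2}$$

*with equality if $\Phi_sx\notin\Gamma$ for $0<s<t$.*

In particular, $G$ is continuous, concave and homogeneous. If $x>0$, then $U^x$ is finite under every $\mathbb P_i$, so these measures are equivalent on $\mathcal F_{U^x}$. A *supergradient* of a concave homogeneous function $F$ at $x>0$ is a vector $\gamma$ with $\langle\gamma,\cdot\rangle\ge F$ and equality at $x$. It is unique exactly when $F$ is differentiable at $x$. A concave function that is differentiable on an open set is $C^1$ there.

When $k$ is fixed, $(s,u)$ denotes the vector whose $k$th coordinate is $s$ and whose other coordinates are $u=(u_j)_{j\ne k}$.

**Lemma 2.2.** (i) *If $h_k(x)\le x_k\min\{1/\lambda_M,\min_{j\ne k}a_{jk}\}$, then $x\in\Gamma_k$.*

(ii) *Under (S), $\Gamma_k=\{(s,u):s\ge\psi_k(u)\}$ for a continuous, convex, homogeneous function $\psi_k$ on $\mathbb R_+^{M-1}$ that is positive off the origin.*

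*Proof.* In the absence of arrivals, a strategy stops at a deterministic time $t\le\infty$ with a deterministic decision $j$. With $\rho=e^{-\lambda_Mt}$, its risk at $x$ is at least $(1-\rho)|x|/\lambda_M+\rho h_j(x)$. Under the hypothesis of (i), this is at least $h_k(x)$.

The closed convex cone $\Gamma_k$ contains $e_k$, so it is the epigraph of a lower semicontinuous, convex, homogeneous function. This function is finite by (i) and positive off the origin by (S). A finite convex function on a polyhedron is upper semicontinuous (Rockafellar 1970, Theorem 10.2). □

Define $u(t)\triangleq(e^{(\lambda_k-\lambda_j)t}u_j)_{j\ne k}$ and $f_u(t)\triangleq\psi_k(u(t))$. Since $\Phi_t(s,u)=e^{-\lambda_kt}(s,u(t))$,

$$\Phi_t(s,u)\in\Gamma_k\iff s\ge f_u(t). \tag{2.3}$$

Let $\partial\Gamma_k\triangleq\{(\psi_k(u),u):u>0\}$ and $\partial\Gamma\triangleq\bigcup_k\partial\Gamma_k$. A point $(\psi_k(u),u)$ of $\partial\Gamma_k$ is *irregular* if $f_u(t)\ge f_u(0)$ for all small $t>0$. This means that the flow from the point stays out of the interior of $\Gamma_k$ for a positive time. The set of irregular points is denoted by $\Gamma^{\rm irr}$.

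The next lemma, proved in the appendix, gives two sufficient conditions for (S).

**Lemma 2.3.** (i) *Condition (S) holds if $a_{ij}=a$ and $a|\lambda_i-\lambda_j|>M$ for all $i\ne j$.*

(ii) *Condition (S) holds for large costs. Moreover, with $T\triangleq(\log\kappa)^2$ and constants $c,K>0$ independent of $\kappa$,*

$$c\kappa|u|/T\le\psi_k(u)\le K\kappa|u|. \tag{2.4}$$

## 3. A criterion for differentiability

The proof that (c) implies (a) below adapts the method of De Angelis and Peskir (2020), which rests on the convergence of hitting times along a stochastic flow.

**Proposition 3.1.** *Assume (S) and let $x>0$. The following are equivalent:*

(a) *$V$ is differentiable at $x$;*

(b) *$r(\cdot)$ is continuous at $x$;*

(c) *$Z^x(U^x)\notin\Gamma^{\rm irr}$ almost surely.*

*Proof.* Write $Z,U,d$ for $Z^x,U^x,d^x$. That (b) implies (a) follows from

$$\langle x'-x,r(x')\rangle\le V(x')-V(x)\le\langle x'-x,r(x)\rangle.$$

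Next we show that (c) implies (b). Almost surely,

$$Z(\sigma_m-)\notin\Gamma\quad\text{whenever }\sigma_m\le U. \tag{3.1}$$

Indeed, otherwise $\sigma_m-\sigma_{m-1}$ (with $\sigma_0=0$) equals the time at which the flow from $Z(\sigma_{m-1})$ first meets $\Gamma$, and this has probability zero.

Let $x_n\to x$, write $U_n,d_n$ for $U^{x_n},d^{x_n}$, and note that $Z^{x_n}=(x_n/x)Z$. By (c), $Z$ lies in the interior of $\Gamma_d$ at times arbitrarily close to $U$. Hence $\limsup U_n\le U$. Suppose that $U_n\to s$ and $d_n=j$ along a subsequence. Since $\Gamma_j$ is closed, it contains $Z(s)$ or $Z(s-)$, and by (3.1) it contains $Z(s)$. Thus $s=U$ and $j=d$.

Fatou's lemma now gives $\liminf r_j(x_n)\ge r_j(x)$ for every $j$. Since $\langle x_n,r(x_n)\rangle=V(x_n)\to\langle x,r(x)\rangle$ and $x>0$, we obtain $r(x_n)\to r(x)$.

Finally, suppose that (c) fails. Choose $k$ such that $Z(U)\in\Gamma^{\rm irr}\cap\Gamma_k$ with positive probability, and define

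$$\delta(z)\triangleq\lim_{t\downarrow0}\frac{2V(z)-V(z+te_k)-V(z-te_k)}{t}\ge0,\qquad z>0.$$

We claim that $\delta(z)>0$ for $z\in\Gamma^{\rm irr}\cap\Gamma_k$. By (2.3) and (S), there is $\varepsilon>0$ such that, for all small $s>0$, the flow from $z-se_k$ avoids $\Gamma$ up to time $\varepsilon$. So $r_k(z-se_k)\ge c_0\triangleq\mathbb E_k(\varepsilon\wedge\sigma_1)>0$. Using the same strategy at $z-te_k$, with $s<t<z_k$, gives

$$V(z-te_k)\le V(z-se_k)-(t-s)c_0.$$

Let $s\downarrow0$ and note that $V(z+te_k)=h_k(z)=V(z)$. This yields $\delta(z)\ge c_0$.

Let $L_j\triangleq d\mathbb P_j/d\mathbb P_k$ on $\mathcal F_U$. Then $L_k=1$, and $xL$ is a positive multiple of $Z(U)$. At a point $x'>0$, one may wait until $U$ and then continue optimally. By the strong Markov property,

$$V(x')\le\sum_jx'_j\,\mathbb E_jU+\mathbb E_kV(x'L),$$

with equality at $x'=x$. Taking $x'=x\pm te_k$ and using Fatou's lemma, we get $\delta(x)\ge\mathbb E_k\,\delta(xL)>0$. So (a) fails. □

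**Remark 3.2.** Even without (S), the proof of (b) and (a) applies if $Z(U)$ lies almost surely in the interior of some $\Gamma_k$. Such a point belongs to no other $\Gamma_j$, because $h_j-h_k$ is a nonzero linear function that is nonnegative on $\Gamma_k$.

Singular points propagate backward along the paths of the posterior. Let $\Sigma^*$ be the set of $x$ such that $\Phi_tx\in\Sigma$ for all $t$ in a neighborhood of zero.

**Corollary 3.3.** *Assume (S) and let $x\in C$.*

(i) *If $t>0$, $\Phi_sx\in C$ for $0\le s<t$, and $\Phi_tx\in\Sigma\cup\Gamma^{\rm irr}$, then $x\in\Sigma^*$.*

(ii) *If $y$ is an atom of the mark distributions and $q(y)x\in\Sigma^*$, then $x\in\Sigma^*$.*

(iii) *Every supergradient $\gamma$ of $V$ at $x$ satisfies $\langle\gamma,\lambda x\rangle=G(x)$.*

*Proof.* In (i) and (ii), start the posterior at $\Phi_sx$ with $|s|$ small. With positive probability it reaches $\Sigma\cup\Gamma^{\rm irr}$ without stopping earlier, through the absence of arrivals in (i) and through an early arrival with mark $y$ in (ii). Apply Proposition 3.1 and the strong Markov property.

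For (iii), equality in (2.2) shows that $t\mapsto V(\Phi_tx)$ has derivative $-G(x)$ at zero. The function $\langle\gamma,\Phi_tx\rangle-V(\Phi_tx)$ has a minimum there, so its derivative vanishes. □

**Remark 3.4.** Let $M=2$ and $\lambda_1<\lambda_2$, and assume (S). The only irregular point is $\partial\Gamma_2$. The flow does not lead to it from $C$, and an arrival lands on it with probability zero. This is why $\Sigma$ is empty for two hypotheses.

## 4. Solution

**Proposition 4.1.** *Let $M\ge3$ and assume (S).*

(i) *If $\lambda_1<\lambda_M$, then $\Sigma$, as a subset of $E$, has positive $(M-2)$-dimensional Hausdorff measure.*

(ii) *If $\lambda_1=\lambda_M$, then $\Sigma$ is empty if and only if $\Pi(\sigma_1)\notin\partial\Gamma$ almost surely for every prior in $C$. This is the case if $(p_j(Y_1)/p_1(Y_1))_{j\ge2}$ has a Lebesgue density on $\mathbb R^{M-1}$.*

The dimension in (i) is the largest possible. The nondifferentiability set of a concave function of $M-1$ variables has $\sigma$-finite $(M-2)$-dimensional measure (Anderson and Klee 1952).

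The proof finds flow lines that graze a stopping region. Grazing characteristics are a known source of singularities in kinetic equations; see Kim (2011). Here the boundary is unknown, and the task is to show that grazing must occur. Both lemmas below assume (S).

**Lemma 4.2.** *Fix $k$ and $u>0$, and suppose that $f_u$ has a smallest global minimizer $t_0$. Then $z\triangleq(f_u(t_0),u(t_0))$ is irregular, and $\Phi_{-s}z\notin\Gamma_k$ for all $s>0$. The time $s_0\triangleq\inf\{s>0:\Phi_{-s}z\in\Gamma\}$ is positive, and $\Phi_{-s}z\in\Sigma^*$ for $0<s<s_0$.*

*Proof.* The first two claims follow from (2.3). Condition (S) gives $s_0>0$, and Corollary 3.3(i) gives the rest. □

If some rate $\lambda_k$ lies strictly between two others, then $f_u$ always has such a minimizer. For the remaining case we show that a stopping region can grow when prior weight is added to a third hypothesis.

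**Lemma 4.3.** *Let $k,l,m$ be distinct, with $\lambda_k=\lambda_l\ne\lambda_m$ and $a_{km}\le a_{lm}$. Then $\psi_k(e_l+\varepsilon e_m)<\psi_k(e_l)$ for some $\varepsilon>0$.*

*Proof.* Suppose not. Put $p\triangleq\psi_k(e_l)e_k+e_l\in\Gamma_k$. For small $\varepsilon>0$, let $x\triangleq p-\varepsilon^2e_k+\varepsilon e_m$ and $r\triangleq r(x)$. Then

$$h_k(p)=V(p)\le\langle p,r\rangle=V(x)+\varepsilon^2r_k-\varepsilon r_m\le h_k(p)+\varepsilon a_{km}+\varepsilon^2r_k-\varepsilon r_m.$$

Since $r_k\le V(x)/x_k$ stays bounded,

$$\limsup_{\varepsilon\downarrow0}r_m\le a_{km}. \tag{4.1}$$

By our supposition and (2.3), the flow line of $x$ never meets $\Gamma_k$. For small $\varepsilon$ it stays near the ray through $p$ up to time one, and so avoids the other stopping regions until then. Hence $U^x\ge1\wedge\sigma_1$. By (S), the decision can only be $k$, $l$ or $m$.

Let $t\triangleq a_{km}+1$ and $A\triangleq\{U^x\le t,\ d^x=m\}$. Off $A$, the total cost under $H_m$ is at least $a_{km}+(1\wedge\sigma_1)$. Therefore

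$$r_m\ge a_{km}+\mathbb E_m(1\wedge\sigma_1)-t\,\mathbb P_m(A).$$

On $A$ we have $Z^x_m(U^x)\ge c_1Z^x_l(U^x)$, where $c_1\triangleq\min_{|u|=1}\psi_m(u)>0$. A change of measure gives $c_1\mathbb P_l(A)\le\varepsilon$. Since $\mathbb P_m\ll\mathbb P_l$ on $\mathcal F_t$, it follows that $\mathbb P_m(A)\to0$. This contradicts (4.1). □

*Proof of Proposition 4.1.* (i) We first find an index $k$ and a nonempty open set $O$ of vectors $u>0$ to which Lemma 4.2 applies.

If there are at least three distinct rates, choose $k$ with $\lambda_1<\lambda_k<\lambda_M$. For every $u>0$, both $|u(t)|$ and $f_u(t)$ tend to infinity as $t\to\pm\infty$. So every $u>0$ qualifies.

If there are exactly two distinct rates, then $M\ge3$ allows us to choose $k,l,m$ as in Lemma 4.3. Write $u=u'+u''$, where $u'$ is supported on the indices with rate $\lambda_k$ and $u''$ on the others. By that lemma and continuity, $\psi_k(u)<\psi_k(u')$ on a nonempty open set $O$ of positive vectors. The function

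$$f_u(t)=\psi_k\big(u'+e^{(\lambda_k-\lambda_m)t}u''\big)$$

tends to $\psi_k(u')$ at one end of $\mathbb R$ and to infinity at the other. For $u\in O$, its minimizers therefore form a nonempty compact set.

Now fix $i\ne k$ and define $\varrho(x)\triangleq(\log(x_j/x_i))_{j\ne i,k}\in\mathbb R^{M-2}$. In both cases the rates $\lambda_j$, $j\ne k$, are not all equal, so $\varrho(\Phi_tx)=\varrho(x)+tv$ with $v\ne0$. By Lemma 4.2, every line with direction $v$ through the open set $\varrho(O)$ contains a nondegenerate segment of $\varrho(\Sigma)$. The nondifferentiability set of a concave function in an open set is $\sigma$-compact, so $\varrho(\Sigma)$ is measurable. By Fubini's theorem it has positive Lebesgue measure. Since $\varrho$ is locally Lipschitz, (i) follows.

(ii) With equal rates, $\Pi$ moves only at arrivals, and $\Gamma^{\rm irr}=\partial\Gamma$. The equivalence follows from Proposition 3.1 and the Markov property. The last claim holds because boundaries of convex sets are Lebesgue-null. □

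**4.1. Three distinct rates.** Let $M=3$ and $\lambda_1<\lambda_2<\lambda_3$. Write $\lambda_2=\theta\lambda_1+(1-\theta)\lambda_3$ and define

$$\eta(x)\triangleq\log x_2-\theta\log x_1-(1-\theta)\log x_3,\qquad\xi(y)\triangleq\eta(q(y)).$$

The flow lines in the interior of $E$ are the level curves of $\eta$. An arrival with mark $y$ adds $\xi(y)$ to $\eta$. The following description is proved in the appendix.

**Proposition 4.4.** *Let $M=3$ and $\lambda_1<\lambda_2<\lambda_3$. For large costs there is a point $z\in E\cap\partial\Gamma_2$ with the following properties.*

(i) *$V$ is differentiable at every point of $\partial\Gamma_1$ and at no point of $\partial\Gamma_3$. It is differentiable at $\pi\in\partial\Gamma_2$ if and only if $\pi_1/\pi_3<z_1/z_3$.*

(ii) *A prior $\pi\in C$ belongs to $\Sigma$ if and only if $\Pi(U^\pi)=z$ with positive probability. In that case $\eta(z)-\eta(\pi)$ is a finite, possibly empty, sum of atoms of the distribution of $\xi(Y_1)$.*

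(iii) *If $\xi(Y_1)$ has no atoms, then $\Sigma$ is exactly the open flow arc from $\partial\Gamma_3$ to $z$.*

(iv) *For a simple Poisson process, $\xi$ is a positive constant. The set $\Sigma$ lies on the curves $\eta=\eta(z)-n\xi$, $n=0,1,\ldots$, and contains an arc of each of them.*

**4.2. Dense creases and corners.** Suppose now that the marks take finitely many values, and take $\mu$ to be counting measure. Consider the reachability condition

$$\text{the vectors }\Phi_t\prod_yq(y)^{n_y},\quad t\ge0,\ n_y\in\{0,1,\ldots\},\text{ are dense in }E\text{ after normalization.} \tag{R}$$

This condition does not involve $V$ or the costs. A *corner* of $\Gamma_k$ is a point of $\partial\Gamma_k$ with more than one supporting hyperplane. The next result is also proved in the appendix.

**Proposition 4.5.** *Suppose that there are finitely many marks and at least three distinct rates, and that (R) holds. Then the following hold for large costs.*

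(i) *$\Sigma$ is dense in $C$. Thus $V$ is $C^1$ on no nonempty open subset of $C$.*

(ii) *A point $z\in\partial\Gamma_k$ lies in the closure of the set of corners unless $\Phi_tz\in\partial\Gamma_k$ for all small $|t|$. Every $\Gamma_k$ has infinitely many corners in $E$. If $M=3$, the corners are dense in $\partial\Gamma$.*

## 5. Examples

We first return to the examples of Dayanik, Poor and Sezer (2008). In their Figures 3 and 5(a), the product $a\min_{i\ne j}|\lambda_i-\lambda_j|$ equals $10$, and $M\le4$. In their Figure 4(a) it is at least $4$, and $M=3$. By Lemma 2.3(i) and Proposition 4.1, the minimum Bayes risk in each of these examples has a crease inside the continuation region.

Their Figure 4(b), the one with visible kinks, has equal rates and Gamma marks. Suppose, more generally, that all rates equal $\lambda_1$ and that the marks are Gamma with scale $2$ and shapes $\beta_1<\cdots<\beta_M$. Assume that $\lambda_1a_{ij}\ne1$ for all $i,j$, as holds for $\lambda_1=3$ and $a_{ij}=2$. We claim that $V$ is $C^1$ on $C$.

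With equal rates, $V=\min\{h_1,\ldots,h_M,G/\lambda_1\}$; see Proposition 3.9 and Remark 3.10 of the same paper. Take $\mu(dy)=dy/y$, so that $q_j(y)=c_jy^{\beta_j}e^{-y/2}$ for constants $c_j>0$. For $x>0$, consider the curve $x(s)\triangleq(x_js^{\beta_j})_j$, $s>0$. A change of variables gives

$$G(x(s))=|x(s)|+\int_0^\infty V\big((c_jx_jy^{\beta_j})_j\big)\,e^{-y/(2s)}\,\frac{dy}{y},$$

which is analytic in $s$. As $s\downarrow0$, the normalized curve tends to $e_1$, where $G/\lambda_1-h_k=1/\lambda_1-a_{k1}\ne0$. So $G/\lambda_1-h_k$ has at most countably many zeros on the curve, and so does each $h_j-h_k$, $j\ne k$. An arrival moves the posterior to the point $s=Y_n$ of such a curve, and therefore misses these zeros almost surely. Hence a test started in $C$ stops in the interior of some $\Gamma_k$, and Remark 3.2 proves the claim.

For an explicit instance of Proposition 4.5, take three marks and

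$$(\lambda_1,\lambda_2,\lambda_3)=(4,5,7),\qquad\nu_1=\tfrac14(2,1,1),\quad\nu_2=\tfrac15(1,3,1),\quad\nu_3=\tfrac17(1,1,5).$$

Mark $i$ multiplies the $i$th coordinate by $c_i$, where $(c_1,c_2,c_3)=(2,3,5)$, and leaves the others unchanged. For any $\omega>0$, the logarithms of the vectors in (R) equal $(n_i\log c_i-t(\lambda_i+\omega))_i$ up to an additive constant. By Kronecker's theorem, (R) holds if the numbers $(\lambda_i+\omega)/\log c_i$ are rationally independent for some $\omega>0$.

A nonzero integer relation $(m_i)$ can hold for at most one $\omega$. Otherwise $(m_i/\log c_i)_i$ would be orthogonal to $(1,1,1)$ and $(4,5,7)$, hence proportional to $(2,-3,1)$, and $\log2/\log3$ would be rational. So only countably many $\omega$ are excluded, and (R) holds. For large costs, $V$ is therefore nowhere $C^1$ in $C$, and no arc of $\partial\Gamma$ is $C^1$.

**Remark 5.1.** Suppose that the observer pays for arrivals instead of time. Since $\mathbb E_jN_\tau=\lambda_j\mathbb E_j\tau$, the minimum risk at $x$ is then $\widetilde V(\lambda x)$, where $\widetilde V$ is the function in (1.1) for the costs $a_{ij}/\lambda_j$. The map $x\mapsto\lambda x$ commutes with the flow and the jumps. Hence Propositions 4.1, 4.4 and 4.5 hold for this risk as well, with (S) referring to its stopping regions.

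## Appendix: proofs of selected results

*Proof of Lemma 2.3.* (i) On $\Gamma_k$ the coordinate $\pi_k$ is maximal, so $\pi_k\ge1/M$. Suppose that $\pi\in\Gamma_i\cap\Gamma_j$ with $\lambda_i<\lambda_j$, so that $\pi_i=\pi_j$. Stop at $t\wedge\sigma_1$, and select $H_j$ if there was an arrival and $H_i$ otherwise. The risk is at most

$$h_i(\pi)+t\big(1-a\pi_i(\lambda_j-\lambda_i)\big)+O(t^2).$$

This is smaller than $h_i(\pi)$ for small $t$, a contradiction.

(ii) Let $\hat d$ be the maximum likelihood decision at time $T$. For $i\ne j$, Markov's inequality applied to the square root of the likelihood ratio gives

$$\mathbb P_j\{\hat d=i\}\le\exp\Big(-\frac T2\int(\sqrt{q_i}-\sqrt{q_j})^2\,d\mu\Big).$$

Hence, for large $\kappa$,

$$\mathbb E_j\,a_{\hat dj}\le1/\kappa,\qquad j\in I. \tag{A.1}$$

If $(s,u)\in\Gamma_k$, then $\kappa|u|\min_{i\ne j}b_{ij}\le V(s,u)\le(T+1)(s+|u|)$. This gives $s\ge c\kappa|u|/T$, which implies (S) and the lower bound in (2.4). The upper bound follows from Lemma 2.2(i). □

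Lemma 4.3 shows that $\psi_k$ need not be monotone. For large costs, however, it is nearly so.

**Lemma A.1.** *Let $\varepsilon>0$. For large costs, $\psi_k(v)\le(1+\varepsilon)\psi_k(u)$ whenever $0\le v\le u$.*

*Proof.* Suppose that $\psi_k(u)=1$ and $\psi_k(v)>1+\varepsilon$. By (2.4), $|v|\le|u|\le T/(c\kappa)$. For $t\geq0$ we have $0\le v-e^{-\lambda_Mt}v(t)\le2\lambda_Mt\,v$. Subadditivity and (2.4) give

$$\psi_k(v)\le f_v(t)+K'Tt,\qquad K'\triangleq2\lambda_MK/c.$$

Thus the flow from $x\triangleq(1+\varepsilon/2,v)$ avoids $\Gamma_k$ up to time $t_0\triangleq\varepsilon/(2K'T)$. It also avoids the other stopping regions, because its $k$th coordinate remains the largest. For $r\triangleq r(x)$ and large $\kappa$, it follows that $r_k\ge\mathbb E_k(t_0\wedge\sigma_1)\ge t_0/2$.

Let $A\triangleq\{U^x\le T,\ d^x=k\}$ and $Q\triangleq\sum_{j\ne k}u_ja_{kj}\mathbb P_j(A^c)$. From $\langle x,r\rangle\le h_k(x)$, $r_j\ge a_{kj}\mathbb P_j(A)$ and $v\le u$, we get

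$$(1+\varepsilon/2)\,r_k\le Q.$$

Consider the strategy that stops at $U^x$ with decision $k$ on $A$, and otherwise stops at $T$ with decision $\hat d$. On $A^c$, the original strategy costs at least $T$ under $H_k$ when $\kappa$ is large. By (A.1), the new conditional risks are therefore at most $r_k+1/\kappa$ under $H_k$, and at most $T+1+a_{kj}\mathbb P_j(A)$ under $H_j$, $j\ne k$. This strategy cannot improve on stopping at $(1,u)\in\Gamma_k$, so

$$Q\le r_k+1/\kappa+(T+1)|u|.$$

Together these bounds give $\varepsilon^2/(8K'T)\le1/\kappa+T(T+1)/(c\kappa)$, which is false for large $\kappa$. □

For $x>0$, let $g(x)$ be the logarithm of the ratio of its largest coordinate to its second largest, and put $D_R\triangleq\{g\le R\}$. By (2.4), for every fixed $R$ and large costs,

$$D_R\subset C,\quad\text{and the }k\text{th coordinate is the strict maximum on }\Gamma_k. \tag{A.2}$$

**Lemma A.2.** *Let $\lambda_1<\lambda_k<\lambda_M$, and let $z$ be as in Lemma 4.2. For large costs, the flow line through $z$ contains a point of $\Sigma^*\cap D_0$.*

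*Proof.* Along the backward flow from $z$, the ratio $x_M/x_k$ tends to infinity. So there is a first time at which the $k$th coordinate ties with another one. Up to and including that time, the path avoids $\Gamma_k$ by Lemma 4.2 and the other regions by (A.2). The point reached is in $D_0$, and it is in $\Sigma^*$ by Lemma 4.2. □

*Proof of Proposition 4.4.* Put $\alpha\triangleq\lambda_2-\lambda_1$, $\beta\triangleq\lambda_3-\lambda_2$ and $\ell\triangleq\alpha+\beta$. Apply Lemma A.1 with $\varepsilon=(\alpha\wedge\beta)/\ell$. We first determine the shape of $f_u$ for $u>0$.

For $k=1$ and $t\geq0$ we have $u(t)=e^{-\ell t}u+(e^{-\alpha t}-e^{-\ell t})(u_2,0)$. Hence

$$f_u(t)\le\big[e^{-\ell t}+(1+\varepsilon)(e^{-\alpha t}-e^{-\ell t})\big]f_u(0).$$

The bracket does not depend on $u$, equals one at $t=0$, and has derivative $-\alpha+\varepsilon\beta<0$ there. So $f_u$ is strictly decreasing. Reversing time shows that $f_u$ is strictly increasing for $k=3$.

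For $k=2$, fix $t$ and take a subgradient $(c_1,c_3)$ of $\psi_2$ at $u(t)$. The function $s\mapsto c_1u_1e^{\alpha s}+c_3u_3e^{-\beta s}$ lies below $f_u$ and touches it at $t$. Since $f_u(t)>0$, at least one coefficient is positive, so this function is strictly convex or strictly monotone. It follows that $f_u(t)<\max\{f_u(s),f_u(s')\}$ whenever $s<t<s'$. As $f_u$ tends to infinity at both ends, it decreases strictly up to a point $t_0$ and increases strictly afterwards.

For each $k$, the curve $t\mapsto(f_u(t),u(t))$ parametrizes all of $\partial\Gamma_k$ up to normalization. Let $z$ be the normalized point of $\partial\Gamma_2$ with parameter $t_0$. The irregular points are then those of $\partial\Gamma_3$ and those of $\partial\Gamma_2$ with $t\ge t_0$. Since $\pi_1/\pi_3$ increases with $t$, Proposition 3.1 gives (i).

By (2.3), every flow line meets $\partial\Gamma$ at most four times. Under each $\mathbb P_i$, the time $\sigma_n$ has a density and is independent of the marks. By (2.1), therefore, $Z^\pi(\sigma_n)\notin\partial\Gamma$ almost surely. So a test started in $C$ can stop on $\partial\Gamma$ only by flowing there from $C$. The only irregular point that can be reached in this way is $z$, which proves the first claim of (ii). If $\pi\in\Sigma$, then $\eta(z)-\eta(\pi)$ is an atom of $\xi(Y_1)+\cdots+\xi(Y_n)$ for some $n\ge0$, and hence a sum of $n$ atoms of $\xi(Y_1)$.

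In (iii), only $n=0$ is possible. The flow line through $z$ leaves $\Gamma_3$ once, touches $\Gamma_2$ only at $z$, and then enters $\Gamma_1$ for good. The points of $C$ that flow to $z$ thus form the stated arc.

In (iv), $q=\lambda$, and $\xi>0$ by strict concavity of the logarithm. Let $B\triangleq\log(\lambda_3/\lambda_1)$ and assume that $D_B\subset C$. By (ii) and Lemma A.2, it suffices to show that any $w\in\Sigma^*\cap D_0$ yields a point of $\Sigma^*\cap D_0$ on the curve $\eta=\eta(w)-\xi$.

Let $w_i=w_j$ be maximal coordinates of $w$, with $i<j$. Put $w'\triangleq w/\lambda$, and let $w'_l$ be a maximal coordinate of $w'$. Then $l\le i<j$ and $w'_l/w'_j\le e^B$. Along the backward flow from $w'$, the ratio $x_l/x_j$ decreases to zero. The path therefore stays in $D_B$ until it first reaches $D_0$. Corollary 3.3(ii) and (i) show that the point reached is in $\Sigma^*$. □

*Proof of Proposition 4.5(i).* Use logarithmic coordinates in $\mathbb R^M/\mathbb R(1,\ldots,1)$, with the norm $\|v\|\triangleq\max_iv_i-\min_iv_i$. In these coordinates the flow and the jumps are translations, and $g$ is $1$-Lipschitz and positively homogeneous. A *chain* is a finite sequence of jumps and forward flow segments. By Corollary 3.3, a chain that lies in $C$ and ends in $\Sigma^*$ also starts in $\Sigma^*$.

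Let $B\triangleq\max_y\|\log q(y)\|$ and $R\triangleq2MB+5$. Take the costs so large that (A.2) holds, and choose $w\in\Sigma^*\cap D_0$ by Lemma A.2. Fix $x\in C$.

First we find a chain in $C$ from $x$ to $D_B$. Let $x_i$ be a maximal coordinate of $x$. Since $V(x)<h_i(x)$, we have $d^x\ne i$ with positive probability. Choose a path on which this happens, $U^x<\infty$, and (3.1) holds. Along it, $\log Z^x_i-\max_{j\ne i}\log Z^x_j$ starts nonnegative, ends negative, and has jumps of size at most $B$. When it first becomes nonpositive, the path is at a point $v\in D_B\subset C$. This happens before $U^x$, so the path up to that time is the required chain.

Next, for any $\varepsilon\in(0,1]$, we find a chain in $D_{R-1}$ from $v$ to within $\varepsilon$ of $w$. Since $D_B$ is star-shaped, it contains points $v=v_0,v_1,\ldots,v_n=w$ at consecutive distances at most one. By (R), any point within $\varepsilon$ of $v_j$ can be joined by a chain to a point within $\varepsilon$ of $v_{j+1}$. The total displacement has norm at most $3$. After the flow is cut into short pieces, each step has norm at most $B$.

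We reorder these steps with the Steinitz lemma: vectors of norm at most $\rho$ in an $m$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $m\rho$ (Grinberg and Sevast'yanov 1980). Apply it to the steps minus their mean. In the resulting order, every partial sum of the steps has norm at most $2(M-1)B+3$. By convexity of the norm, the same bound holds along the flow segments. Since the chain starts in $D_{B+1}$, it stays in $D_{R-1}$. Doing this for $j=0,\ldots,n-1$ gives the second chain.

Join the two chains and translate the result so that it ends exactly at $w$. For small $\varepsilon$, the first part remains in $C$, because it is a fixed compact subset of that open set. The second part remains in $D_R\subset C$. So the starting point, which is within $\varepsilon$ of $x$, belongs to $\Sigma^*$. □

*Proof of Proposition 4.5(ii).* Corners correspond to points where $\psi_k$ is not differentiable. Suppose that $\psi_k$ is differentiable, and hence $C^1$, on an open set $O$ of positive vectors. We show that $f_u'(0)=0$ on $O$. Then $f_u$ is constant near zero for every $u\in O$, which proves the first claim.

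Assume instead that $f_{u_0}'(0)\ne0$ for some $u_0\in O$. Let $z_0\triangleq(\psi_k(u_0),u_0)$, and consider points $z=(\psi_k(u),u)$ near $z_0$. The normal $n\triangleq(1,-\nabla\psi_k(u))$ satisfies $\langle n,\lambda z\rangle=f_u'(0)\ne0$ by Euler's identity. Thus the flow is transversal to the boundary, and the points $\Phi_sz$, with $z$ near $z_0$ and $s>0$ small, fill a set with nonempty interior.

Let $F$ be concave, homogeneous and nonnegative on $\Gamma_k$, with $F(z)=0$. Every supergradient of $F$ at $z$ is then a multiple of $n$. Consequently,

$$F\text{ has no two distinct supergradients at }z\text{ whose difference is orthogonal to }\lambda z. \tag{A.3}$$

We contradict (A.3) in each of two cases.

Suppose that $f_{u_0}'(0)>0$. The points $\Phi_sz$ above lie in $C$, so by part (i) one of them lies in $\Sigma$. Let $\gamma\ne\gamma'$ be supergradients of $V$ there, and set

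$$F(x)\triangleq\int_0^sG(\Phi_tx)\,dt+V(\Phi_sx)-h_k(x).$$

By (2.2), $F\ge0$ on $\Gamma_k$ and $F(z)=0$. Two supergradients of $F$ at $z$ differ by $\Phi_s(\gamma-\gamma')$. This vector is orthogonal to $\lambda z$ by Corollary 3.3(iii), contradicting (A.3).

Suppose that $f_{u_0}'(0)<0$. Put $W\triangleq V-h_k\le0$ and

$$F(x)\triangleq G(x)-h_k(\lambda x)=|x|+\sum_yW(q(y)x).$$

Then (2.2) reads $W(x)\le\int_0^tF(\Phi_sx)\,ds+W(\Phi_tx)$, so $F\ge0$ on $\Gamma_k$. For small $t>0$, the point $\Phi_{-t}z$ lies in $C$, and the equality case gives

$$\int_{-t}^0F(\Phi_sz)\,ds=W(\Phi_{-t}z)<0.$$

Hence $F(z)=0$ for all boundary points $z$ near $z_0$.

In particular, $W(q(y)z_0)<0$ for some mark $y$. Since $R>B$, (A.2) shows that one jump cannot lead from $\Gamma_k$ to another stopping region. So $q(y)z_0\in C$, and the points $\Phi_s(q(y)z)$ lie in $C$ for $z$ near $z_0$ and small $s\ge0$. By part (i), one of them with $s>0$ is in $\Sigma$. Then $q(y)z\in\Sigma$ by Corollary 3.3(i). If $\gamma\ne\gamma'$ are supergradients of $V$ at $q(y)z$, two supergradients of $F$ at $z$ differ by $q(y)(\gamma-\gamma')$. By Corollary 3.3(iii), this again contradicts (A.3).

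Finally, every $f_u$ with $u>0$ is continuous and unbounded, so it fails to be locally constant at infinitely many $t$. These values of $t$ give distinct points of $E\cap\partial\Gamma_k$, because the rates $\lambda_j$, $j\ne k$, are not all equal. Hence there are infinitely many corners. If $M=3$, the proof of Proposition 4.4 shows that $f_u$ is nowhere locally constant, so the corners are dense. □
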